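\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\NC}{\mathcal{NC}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hbar}{\overline{H}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Neural Collapse in Deep Linear Networks:\\ A Short Proof by Gram--Schmidt}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classifiers trained to convergence often map each class to a single feature vector and arrange these vectors symmetrically. This is called Neural Collapse ($\NC$). Dang et al.\ (2023) proved that, below an explicit regularization threshold, it occurs at every global minimizer of a deep linear network with unconstrained features and mean squared error (MSE) loss. We give a short, self-contained proof of their theorem. It covers all depths and widths, with or without a last-layer bias, below, at and above the threshold. One Gram--Schmidt pass through the network makes every layer triangular. The AM--GM and Cauchy--Schwarz inequalities then give a sharp lower bound on the loss, whose equality case is $\NC$. The proof uses no critical point equations for the network and quotes no singular value inequality. One further averaging step recovers their theorems for imbalanced data.
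\end{abstract}

\section{Introduction}

Deep classifiers are usually trained well past the point where they make no training errors. \citet{Papyan20} observed that in this phase the last layer approaches a simple configuration, which they named Neural Collapse:

\smallskip\noindent
$(\NC1)$ \textbf{Variability collapse:} each feature equals the mean of its class.

\noindent
$(\NC2)$ \textbf{Simplex geometry:} the centered class-means form a simplex equiangular tight frame (ETF).

\noindent
$(\NC3)$ \textbf{Self-duality:} the classifier vectors are proportional to the class-means.

\noindent
$(\NC4)$ \textbf{Nearest class-center rule:} the predicted class is the one with the closest mean.

\smallskip
Much of the theory uses the unconstrained features model (UFM), in which the features are free variables \citep{Mixon22,Fang21}. The main theorem of \citet[Theorem~3.1]{Dang23} establishes $(\NC1)$--$(\NC3)$ when such features are followed by any number of linear layers and trained with the MSE loss. This paper gives a simpler proof of that theorem.

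\medskip\noindent
\textbf{Contributions:} The theorems below are due to \citet{Dang23}. Our contribution is their proofs.

\smallskip\noindent
\textbf{1. Balanced data:} We prove the main theorem in full from one matrix lemma and one scalar lemma, each proved in a few lines. The same chain of inequalities handles both bias settings, narrow layers and the threshold case.

\smallskip\noindent
\textbf{2. Imbalanced data:} The same two lemmas give their Theorems~4.1 and~4.4, together with the bottleneck and threshold variants, as a single statement.

\medskip\noindent
\textbf{Related works:} For the MSE loss, the UFM was solved with one weight layer by \citet{Zhou22} and with one or two by \citet{Tirer22}. At arbitrary depth, \citet{Dang23} start from the gradient equations. They show that adjacent layers are balanced, build compatible singular value decompositions (SVDs) of all layers, and solve for the features. They then optimize over singular values and singular vectors, with separate arguments for the bias and for imbalanced data. \citet{Liu24} treats imbalanced data with a bias.

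The closest later works study weight decay in deep matrix factorization with a general target. \citet{Chen25} parametrize all critical points and decide which of them are global minimizers. The shortest earlier route we know is that of \citet{Kamber26}. They use the variational formula for the Schatten quasi-norm to pass to the end-to-end matrix, align its singular vectors with those of the target, and solve a scalar problem. For the individual layers they invoke the balancedness lemma of \citet{Chen25}. Their setting has no bias and no narrow layer. We share their outline of reducing to a scalar problem. However, a single elementary argument (Lemma~\ref{lem:qr}) replaces both the Schatten formula and the critical point analysis, and for balanced data the alignment step is just Cauchy--Schwarz. Table~\ref{tab:compare} summarizes the comparison.

Several ingredients are borrowed. The inequality in Lemma~\ref{lem:qr} is the known Schatten formula \citep{Shang16,Xu16,Dai21}, which \citet{Sukenik24} and \citet{Garrod24} applied to $\NC$. It is also known that minimum-norm factorizations are balanced; see \citet{Lindsey25} for a proof by invariant theory. Triangularizing the factors of a product by orthogonal changes of basis is classical in numerical analysis \citep{Benettin80,Bojanczyk92}. We have not seen it used to obtain this inequality together with its equality case. The rescaling in Section~\ref{sec:setup} is like that of \citet{Chen25}. Lemma~\ref{lem:scalar} is a known scalar fact, found in other variables in \citet{Dang23} and \citet{Kamber26}; the latter also obtain uniqueness from convexity. Removing the bias by centering appears in \citet{Tirer22} and \citet{Dang23}. The weights in Appendix~\ref{app:imbalanced} come from the doubly stochastic proof of von Neumann's trace inequality \citep{Mirsky75}.

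\begin{table}[t]
\centering\small
\begin{tabular}{lp{7.2cm}cc}
\toprule
 & Matrix part of the argument & Narrow layers & Bias\\
\midrule
\citet{Dang23} & Gradient equations, layerwise SVDs, solving for the features, analysis of singular vectors & yes & yes\\
\citet{Chen25} & Parametrization and classification of all critical points & yes & no\\
\citet{Kamber26} & Schatten formula, alignment with the target, balancedness at critical points & no & no\\
This paper & Gram--Schmidt, AM--GM, Cauchy--Schwarz & yes & yes\\
\bottomrule
\end{tabular}
\caption{Routes to the global minimizers. The two middle works treat general targets and also answer questions not considered here.}
\label{tab:compare}
\end{table}

\medskip\noindent
\textbf{Notation:} The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. We write $A\propto B$ if $A$ is a positive multiple of $B$, and $\one_m$ for the all-ones vector in $\mathbb{R}^m$. Products are abbreviated as $W_{j:i}=W_jW_{j-1}\cdots W_i$, and an empty product is the identity. An \emph{$r$-frame} is a matrix with $r$ orthonormal columns.

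\section{Problem Setup}
\label{sec:setup}

There are $K\ge2$ classes, of sizes $n_1\ge\dots\ge n_K\ge1$, and $N=\sum_k n_k$ samples ordered by class. The matrix $Y\in\mathbb{R}^{K\times N}$ of one-hot labels satisfies $YY^\top=\diag(n_1,\dots,n_K)$.

\subsection{Formulation under the Unconstrained Features Model}

Fix a depth $M\ge1$ and widths $d_1,\dots,d_M\ge1$, and put $d_{M+1}=K$. The variables are the features $H\in\mathbb{R}^{d_1\times N}$, the weights $W_j\in\mathbb{R}^{d_{j+1}\times d_j}$ and the bias $b\in\mathbb{R}^K$. Given $\lambda_0,\dots,\lambda_M>0$, we minimize
\begin{equation}\label{eq:f}
f=\frac1{2N}\|W_{M:1}H+b\one_N^\top-Y\|^2+\frac{\lambda_0}2\|H\|^2+\sum_{j=1}^M\frac{\lambda_j}2\|W_j\|^2 .
\end{equation}
In the \emph{bias-free} setting, $b$ is fixed at $0$. Our $\lambda_0$ and $\lambda_j$ are the $\lambda_{H_1}$ and $\lambda_{W_j}$ of \citet{Dang23}. The results involve the constants
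\[
R=\min(K,d_1,\dots,d_M),\qquad
\alpha=N\sqrt[M]{N\lambda_0\lambda_1\cdots\lambda_M},\qquad
\theta=\frac{(M-1)^{(M-1)/M}}{M^2},
\]
where $\theta=1$ if $M=1$.

\medskip\noindent
\textbf{The features as one more layer:} Put $W_0=H$ and $L=M+1$, and rescale by
\[
W_j=\kappa_jA_j,\qquad \kappa_j=\sqrt{\frac{\mu}{N\lambda_j}},\qquad \mu=N(\lambda_0\lambda_1\cdots\lambda_M)^{1/L}.
\]
Then $\kappa_0\kappa_1\cdots\kappa_M=1$ and $\mu^{M+1}=\alpha^M$. The loss becomes
\begin{equation}\label{eq:F}
2Nf=\|Z+b\one_N^\top-Y\|^2+\mu\sum_{j=0}^M\|A_j\|^2,\qquad Z=A_{M:0}.
\end{equation}
Note that $\rank Z\le R$.

\section{Neural Collapse in Deep Linear Networks with Balanced Data}

Here $n_1=\dots=n_K=n$, so that $Y=I_K\otimes\one_n^\top$. Define
\[
C=\begin{cases}
I_K&\text{in the bias-free setting (orthogonal frame),}\\
I_K-\frac1K\one_K\one_K^\top&\text{with a last-layer bias (simplex ETF).}
\end{cases}
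\]
Put $\rho=\min(R,\rank C)$ and $a=\alpha/n=K\sqrt[M]{Kn\lambda_0\cdots\lambda_M}$.

\begin{theorem}[{\citealp[Theorem~3.1]{Dang23}}]\label{thm:balanced}
Let $M\ge2$. In both settings \eqref{eq:f} has global minimizers, and the values of $r=\rank H$ that occur among them are exactly the following:
\begin{itemize}
\item[(a)] $r=\rho$, if $a<\theta$;
\item[(b)] $r=0$, if $a>\theta$;
\item[(c)] $r=0,1,\dots,\rho$, if $a=\theta$.
\end{itemize}
Every global minimizer has $b=\frac1K\one_K$ when the bias is present. If $r=0$, then $H$ and all $W_j$ vanish. If $r>0$, there is a best rank-$r$ approximation $\mathcal P_r(C)$ of $C$ such that, for $j=1,\dots,M$,
\begin{align*}
(\NC1)\quad& H=\Hbar\otimes\one_n^\top\ \text{ with }\ \Hbar\in\mathbb{R}^{d_1\times K},\\
(\NC2)\quad& W_MW_M^\top\propto\Hbar^\top\Hbar\propto W_{M:1}\Hbar\propto W_{M:j}W_{M:j}^\top\propto\mathcal P_r(C),\\
(\NC3)\quad& W_{M:j}\propto(W_{j-1:1}\Hbar)^\top .
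\end{align*}
In particular, $\mathcal P_r(C)=C$ in case (a) whenever $R\ge\rank C$.
\end{theorem}

The proof is in Appendix~\ref{app:balanced}. Take any network, optimal or not, feed in the right singular vectors of $Z$, and orthonormalize after each layer. In the resulting bases the layers are triangular, so their diagonal entries multiply to the singular values of $Z$. All other entries only add to the penalty. The loss is therefore at least that of a collection of independent scalar chains, and equality forces the network to be such a collection.

\begin{remark}
The proof lists all global minimizers; see \eqref{eq:solutions}. Each layer is a multiple of an isometry from one $r$-dimensional subspace to the next, and vanishes on the orthogonal complement. The three $\NC$ properties follow by multiplying these maps.
\end{remark}

\section{Neural Collapse in Deep Linear Networks with Imbalanced Data}

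Now let the class sizes be arbitrary and let $b=0$. Call class $k$ \emph{active} if $\alpha/n_k<\theta$, \emph{critical} if $\alpha/n_k=\theta$ and $M\ge2$, and \emph{inactive} otherwise. Put $x_k=0$ for an inactive class. For any other class, let $x_k$ be the largest positive root of
\begin{equation}\label{eq:x}
\frac{x^{M-1}}{(1+x^M)^2}=\frac{\alpha}{n_k}.
\end{equation}
Finally, define
\[
c=\frac{\lambda_1^{M}}{\lambda_1\lambda_2\cdots\lambda_M},\qquad
s_k=\Big(\frac{N\lambda_0x_k^M}{c}\Big)^{1/(2M)},\qquad
G=\diag(cs_1^{2M},\dots,cs_K^{2M}).
\]

\begin{theorem}[{\citealp[Theorems~4.1 and~4.4 and their variants]{Dang23}}]\label{thm:imbalanced}
Let $M\ge1$ and let the widths be arbitrary. For every global minimizer of the bias-free problem \eqref{eq:f}, there is an orthogonal projector $\Pi\in\mathbb{R}^{K\times K}$ of rank at most $R$ such that
\begin{align*}
(\NC1)\quad& H=\Hbar Y\ \text{ with }\ \Hbar\in\mathbb{R}^{d_1\times K},\\
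(\NC2)\quad& W_MW_M^\top=\tfrac{\lambda_1}{\lambda_M}\diag(s_1^2,\dots,s_K^2)\,\Pi,\qquad W_{M:1}W_{M:1}^\top=G\,\Pi,\\
& \Hbar^\top\Hbar=G(G+N\lambda_0I)^{-2}\,\Pi,\qquad W_{M:1}\Hbar=G(G+N\lambda_0I)^{-1}\,\Pi,\\
(\NC3)\quad& W_{M:1}=(G+N\lambda_0I)\,\Hbar^\top .
\end{align*}
The projector $\Pi$ is block diagonal, with one block for each class size. Moreover:
\begin{itemize}
\item[(i)] If class $R$ is active, then $\Pi$ has rank $R$. It is the identity on classes with $n_k>n_R$ and zero on classes with $n_k<n_R$.
\item[(ii)] Otherwise, $\Pi$ is the identity on active classes and zero on inactive classes.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:imbalanced}. The cases stated separately by \citet{Dang23} are read off as follows.
\begin{itemize}
\item \textbf{Wide networks:} If $R=K$ and no class is critical, then $\Pi$ is the identity wherever $s_k\neq0$, so it can be erased from $(\NC2)$. If $s_k=0$, the $k$-th row of $W_M$ and the $k$-th class-mean vanish. If all $s_k=0$, then $H=0$, and optimality forces every $W_j=0$. This is their Theorem~4.4.
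\item \textbf{Plain UFM:} For $M=1$, equation \eqref{eq:x} gives $s_k^2+N\lambda_0=\sqrt{n_k\lambda_0/\lambda_1}$ for every active class. With $R=K$, this is their Theorem~4.1.
\item \textbf{Bottlenecks and thresholds:} At most one block of $\Pi$ differs from both the identity and zero. That block is a best low-rank approximation of the identity, as in their Theorems~E.2, F.1 and~F.2. We attach $s_k$ to the class, so it is constant on this block even when the block has deficient rank.
\end{itemize}

\section{Concluding Remarks}

For the MSE loss, $\NC$ in deep linear networks is the equality case of an elementary inequality for the loss. Depth enters the matrix argument only through the fact that the diagonals of triangular matrices multiply.

We have not addressed the cross-entropy statement in the appendix of \citet{Dang23}, which is separate from the theorems above. For that loss, \citet{Garrod24} show that collapsed solutions of the bias-free deep linear UFM are in general not optimal.

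\begin{thebibliography}{99}

\bibitem[Benettin et~al.(1980)]{Benettin80}
Benettin, G., Galgani, L., Giorgilli, A., and Strelcyn, J.-M.
Lyapunov characteristic exponents for smooth dynamical systems and for Hamiltonian systems; a method for computing all of them.
\emph{Meccanica}, 15:9--30, 1980.

\bibitem[Bojanczyk et~al.(1992)]{Bojanczyk92}
Bojanczyk, A., Golub, G., and Van~Dooren, P.
The periodic Schur decomposition: Algorithms and applications.
\emph{Proc.\ SPIE}, 1770:31--42, 1992.

\bibitem[Chen et~al.(2025)]{Chen25}
Chen, P., Jiang, R., and Wang, P.
A complete loss landscape analysis of regularized deep matrix factorization.
arXiv:2506.20344, 2025.

\bibitem[Dai et~al.(2021)]{Dai21}
Dai, Z., Karzand, M., and Srebro, N.
Representation costs of linear neural networks: Analysis and design.
In \emph{NeurIPS}, 2021.

\bibitem[Dang et~al.(2023)]{Dang23}
Dang, H., Tran, T., Osher, S., Tran-The, H., Ho, N., and Nguyen, T.
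Neural collapse in deep linear networks: From balanced to imbalanced data.
In \emph{ICML}, 2023. arXiv:2301.00437.

\bibitem[Fang et~al.(2021)]{Fang21}
Fang, C., He, H., Long, Q., and Su, W.~J.
Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training.
\emph{PNAS}, 118(43), 2021.

\bibitem[Garrod and Keating(2024)]{Garrod24}
Garrod, C. and Keating, J.~P.
The persistence of neural collapse despite low-rank bias.
arXiv:2410.23169, 2024.

\bibitem[Kamber and Parhi(2026)]{Kamber26}
Kamber, A. and Parhi, R.
On the loss landscape geometry of regularized deep matrix factorization: Uniqueness and sharpness.
arXiv:2603.27072, 2026.

\bibitem[Lindsey and Menon(2025)]{Lindsey25}
Lindsey, K. and Menon, G.
Regularization implies balancedness in the deep linear network.
arXiv:2511.01137, 2025.

\bibitem[Liu(2024)]{Liu24}
Liu, H.
The exploration of neural collapse under imbalanced data.
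arXiv:2411.17278, 2024.

\bibitem[Mirsky(1975)]{Mirsky75}
Mirsky, L.
A trace inequality of John von Neumann.
\emph{Monatshefte f\"ur Mathematik}, 79:303--306, 1975.

\bibitem[Mixon et~al.(2022)]{Mixon22}
Mixon, D., Parshall, H., and Pi, J.
Neural collapse with unconstrained features.
\emph{Sampling Theory, Signal Processing, and Data Analysis}, 20, 2022.

\bibitem[Papyan et~al.(2020)]{Papyan20}
Papyan, V., Han, X.~Y., and Donoho, D.~L.
Prevalence of neural collapse during the terminal phase of deep learning training.
\emph{PNAS}, 117(40):24652--24663, 2020.

\bibitem[Shang et~al.(2016)]{Shang16}
Shang, F., Liu, Y., and Cheng, J.
Unified scalable equivalent formulations for Schatten quasi-norms.
arXiv:1606.00668, 2016.

\bibitem[S\'uken\'ik et~al.(2024)]{Sukenik24}
S\'uken\'ik, P., Mondelli, M., and Lampert, C.
Neural collapse versus low-rank bias: Is deep neural collapse really optimal?
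arXiv:2405.14468, 2024.

\bibitem[Tirer and Bruna(2022)]{Tirer22}
Tirer, T. and Bruna, J.
Extended unconstrained features model for exploring deep neural collapse.
In \emph{ICML}, 2022.

\bibitem[Xu et~al.(2016)]{Xu16}
Xu, C., Lin, Z., and Zha, H.
A unified convex surrogate for the Schatten-$p$ norm.
arXiv:1611.08372, 2016.

\bibitem[Zhou et~al.(2022)]{Zhou22}
Zhou, J., Li, X., Ding, T., You, C., Qu, Q., and Zhu, Z.
On the optimization landscape of neural collapse under MSE loss: Global optimality with unconstrained features.
In \emph{ICML}, 2022.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:balanced}}
\label{app:balanced}

We use the existence of the SVD and the following form of Gram--Schmidt. A matrix with $r$ linearly independent columns factors uniquely as $QB$, where $Q$ is an $r$-frame and $B$ is upper triangular with positive diagonal.

\subsection{Supporting Lemmas}

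For arbitrary $A_0,\dots,A_M$, let $r$ be the rank of $Z=A_{M:0}$. Write a compact SVD of $Z$ as
\[
Z=U\Sigma^LV^\top,\qquad \Sigma=\diag(\sigma_1,\dots,\sigma_r),\quad \sigma_i>0.
\]
Thus the $\sigma_i$ are the $L$-th roots of the nonzero singular values. The columns of $U$ and $V$ are denoted by $u_i$ and $v_i$.

\begin{lemma}\label{lem:qr}
We have $\sum_{j=0}^M\|A_j\|^2\ge L\sum_{i=1}^r\sigma_i^2$. Equality holds if and only if there are $r$-frames $Q_0=V,\ Q_1,\dots,Q_M,\ Q_L=U$ with
\begin{equation}\label{eq:aligned}
A_j=Q_{j+1}\Sigma Q_j^\top\qquad(0\le j\le M).
\end{equation}
For $r=0$, condition \eqref{eq:aligned} means that every $A_j$ is zero.
\end{lemma}

\begin{proof}
The case $r=0$ is clear. Otherwise, start from $Q_0=V$ and apply Gram--Schmidt successively:
\[
A_jQ_j=Q_{j+1}B_j\qquad(j=0,\dots,M).
\]
At each step $A_jQ_j$ has independent columns, because $A_{M:j+1}(A_jQ_j)B_{j-1:0}=ZV=U\Sigma^L$ has rank $r$. After the last step, $Q_LB_{M:0}=U\Sigma^L$. Uniqueness gives $Q_L=U$ and $B_{M:0}=\Sigma^L$. Since the $B_j$ are triangular, $\prod_j(B_j)_{ii}=\sigma_i^L$. Therefore
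\[
\sum_j\|A_j\|^2\ \ge\ \sum_j\|A_jQ_j\|^2=\sum_j\|B_j\|^2\ \ge\ \sum_i\sum_j(B_j)_{ii}^2\ \ge\ L\sum_i\sigma_i^2,
\]
where the last step is AM--GM. Equality in the three steps means, in turn, that $A_j=A_jQ_jQ_j^\top$, that each $B_j$ is diagonal, and that $(B_j)_{ii}=\sigma_i$. Together these give \eqref{eq:aligned}. Conversely, \eqref{eq:aligned} gives $\|A_j\|^2=\sum_i\sigma_i^2$ for each $j$.
\end{proof}

Expanding the square, we obtain for every target $T\in\mathbb{R}^{K\times N}$
\begin{equation}\label{eq:key}
\|Z-T\|^2+\mu\sum_j\|A_j\|^2\ \ge\ \|T\|^2+\sum_{i=1}^r\Big(\sigma_i^{2L}-2\sigma_i^L\,u_i^\top Tv_i+L\mu\sigma_i^2\Big),
\end{equation}
with equality exactly when \eqref{eq:aligned} holds. Accordingly, for $n>0$ we define
\[
g_n(t)=t^{2L}-2\sqrt n\,t^L+L\mu t^2\quad(t\ge0),\qquad \gamma(n)=-\min_{t\ge0}g_n(t).
\]
The minimum exists because $g_n(t)\to\infty$, and $\gamma(n)\ge0$ because $g_n(0)=0$.

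\begin{lemma}\label{lem:scalar}
We have $\gamma(n)>0$ if and only if $\alpha/n<\theta$. The function $g_n$ has a positive minimizer if and only if $\alpha/n<\theta$, or $\alpha/n=\theta$ and $M\ge2$. This positive minimizer $t(n)$ is then unique, and it is the largest positive root of
\begin{equation}\label{eq:root}
t^{M+1}+\mu t^{1-M}=\sqrt n .
\end{equation}
\end{lemma}

\begin{proof}
For $t>0$, write $g_n(t)=t^L\big(h(t)-2\sqrt n\big)$ with $h(t)=t^{M+1}+(M+1)\mu t^{1-M}$. If $M\ge2$, apply AM--GM to $M-1$ copies of $t^{M+1}/(M-1)$ and $M+1$ copies of $\mu t^{1-M}$. This gives
\[
h(t)\ \ge\ 2M\Big(\frac{\mu^{M+1}}{(M-1)^{M-1}}\Big)^{1/(2M)}=2\sqrt{\alpha/\theta},
\]
with equality at $t^{2M}=(M-1)\mu$. If $M=1$, then $h(t)=t^2+2\mu$ also has infimum $2\sqrt{\alpha/\theta}$, but does not attain it. The first two claims follow.

Next, $g_n'(t)=2Lt^M\big(t^{M+1}+\mu t^{1-M}-\sqrt n\big)$. The bracket is strictly convex on $(0,\infty)$, so it has at most two zeros. If it has two, it passes from positive to negative at the smaller one, which is therefore not a minimizer of $g_n$.
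\end{proof}

\subsection{Full Proof of Theorem~\ref{thm:balanced}}

\textbf{Step 1: Centering.} Suppose the bias is present, and let $J=I_N-\frac1N\one_N\one_N^\top$. Then $YJ=CY=Y-\frac1K\one_K\one_N^\top$. Replace $(A_M,A_0,b)$ by $(CA_M,A_0J,\frac1K\one_K)$. The new residual is
\[
CZJ-CY=C\,(Z+b\one_N^\top-Y)\,J .
\]
So the residual, $A_M$ and $A_0$ each undergo an orthogonal projection. Hence \eqref{eq:F} strictly decreases unless all three are unchanged, in which case $b$ is unchanged too. It therefore suffices to minimize over points with
\begin{equation}\label{eq:centered}
CA_M=A_M,\qquad A_0J=A_0,\qquad b=\tfrac1K\one_K .
\end{equation}
In the bias-free setting we impose no restriction. In both settings the residual is now $Z-CY$, and $CZ=Z$. In particular, $CU=U$ and $r\le\rho$.

\medskip\noindent
\textbf{Step 2: The lower bound.} Since $YY^\top=nI_K$, Cauchy--Schwarz gives
\[
u_i^\top CYv_i=\langle Y^\top u_i,v_i\rangle\le\sqrt n,
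\]
with equality if and only if $v_i=Y^\top u_i/\sqrt n$. Taking $T=CY$ in \eqref{eq:key}, we get
\begin{equation}\label{eq:chain}
2Nf-\|CY\|^2\ \ge\ \sum_{i=1}^rg_n(\sigma_i)\ \ge\ -r\,\gamma(n)\ \ge\ -\rho\,\gamma(n).
\end{equation}

\medskip\noindent
\textbf{Step 3: Equality.} The first inequality in \eqref{eq:chain} is tight exactly when \eqref{eq:aligned} holds and $V=Y^\top U/\sqrt n$. The second is tight exactly when every $\sigma_i$ is a positive minimizer of $g_n$. The third is tight exactly when $r=\rho$ or $\gamma(n)=0$. By Lemma~\ref{lem:scalar}, all three are tight if and only if $r$ is as listed in (a)--(c) and
\begin{equation}\label{eq:solutions}
A_j=t(n)\,Q_{j+1}Q_j^\top\quad(0\le j\le M),\qquad Q_L=U=CU,\qquad Q_0=Y^\top U/\sqrt n
\end{equation}
for some $r$-frames $Q_j$. For $r=0$ this again means that all $A_j$ vanish.

Such points exist for every listed $r$. Indeed, $r\le\rho$ allows us to choose an $r$-frame $U$ in the range of $C$ and $r$-frames $Q_j$ in $\mathbb{R}^{d_j}$ for $1\le j\le M$. Then $Y^\top U/\sqrt n$ is also an $r$-frame. In the bias setting we take $b=\frac1K\one_K$, and \eqref{eq:centered} holds because $CU=U$ and $U^\top YJ=U^\top CY=U^\top Y$. So the bound \eqref{eq:chain} is attained, and the global minimizers are exactly these points.

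\medskip\noindent
\textbf{Step 4: The geometry.} Let $r>0$. By \eqref{eq:solutions}, $H=\Hbar Y$ with $\Hbar\propto Q_1U^\top$. This gives $(\NC1)$ and $\rank H=r$. Since $Q_j^\top Q_j=I_r$, the products telescope:
\[
W_{M:j}\propto UQ_j^\top,\qquad W_{j-1:1}\Hbar\propto Q_jU^\top\qquad(1\le j\le M).
\]
This proves $(\NC3)$ and shows that each of the four products in $(\NC2)$ is a positive multiple of $UU^\top$.

It remains to see that $UU^\top$ is a best rank-$r$ approximation of $C$. Put $q=\rank C$. Since $CU=U$, we have $\|C-UU^\top\|^2=q-r$. If $X$ has rank at most $r$ and $P$ is the orthogonal projector onto its range, then
\[
\|C-X\|^2\ge\|(I-P)C\|^2=q-\|PC\|^2\ge q-r .
\]
So we may take $\mathcal P_r(C)=UU^\top$, and this equals $C$ when $r=q$. \qed

\section{Proof of Theorem~\ref{thm:imbalanced}}
\label{app:imbalanced}

We keep the notation $Z=U\Sigma^LV^\top$. Write $Y=DE$, where $D=\diag(\sqrt{n_1},\dots,\sqrt{n_K})$ and $EE^\top=I_K$. Put $\gamma_k=\gamma(n_k)$. Put $t_k=0$ if class $k$ is inactive, and $t_k=t(n_k)$ otherwise.

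By Lemma~\ref{lem:scalar}, $\gamma_k>0$ exactly for the active classes. For $t>0$, the value $g_n(t)$ is strictly decreasing in $n$. Hence $\gamma_1\ge\dots\ge\gamma_K\ge0$, and $\gamma_k>\gamma_l$ whenever $n_k>n_l$ and class $k$ is active.

\medskip\noindent
\textbf{Step 1: The lower bound.} Define the weights
\[
p_{ki}=\tfrac12\big(U_{ki}^2+(EV)_{ki}^2\big),\qquad p_k=\sum_{i=1}^rp_{ki}.
\]
All rows and columns of $U$ and of $EV$ have norm at most $1$. Thus $\sum_kp_{ki}\le1$, $0\le p_k\le1$ and $\sum_kp_k\le r\le R$. Moreover,
\[
u_i^\top Yv_i=\sum_k\sqrt{n_k}\,U_{ki}(EV)_{ki}\le\sum_k\sqrt{n_k}\,p_{ki}.
\]
Equality holds if and only if $Ev_i=u_i$, and in that case $\sum_kp_{ki}=1$. Taking $T=Y$ in \eqref{eq:key}, we get
\begin{equation}\label{eq:chain2}
2Nf-\|Y\|^2\ \ge\ \sum_{k,i}p_{ki}\,g_{n_k}(\sigma_i)\ \ge\ -\sum_kp_k\gamma_k\ \ge\ -\sum_{k\le R}\gamma_k .
\end{equation}
The last inequality holds because the difference of its two sides is
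\begin{equation}\label{eq:gap}
\sum_{k\le R}(1-p_k)(\gamma_k-\gamma_R)+\sum_{k>R}p_k(\gamma_R-\gamma_k)+\Big(R-\sum_kp_k\Big)\gamma_R,
\end{equation}
in which every term is nonnegative.

The bound is attained. Let $r$ be the number of active classes among the first $R$. In \eqref{eq:aligned}, take $\sigma_i=t_i$, let $U$ consist of the first $r$ standard basis vectors, set $V=E^\top U$, and choose any $r$-frames $Q_1,\dots,Q_M$.

\medskip\noindent
\textbf{Step 2: Equality.} Every global minimizer therefore makes all of \eqref{eq:chain2} tight. The first equality gives \eqref{eq:aligned} and $EV=U$. The unit vectors $v_i$ and $E^\top u_i$ then have inner product $1$, so $V=E^\top U$. Put $\Pi=UU^\top$. Then $p_k=\|\Pi e_k\|^2$, where $e_k$ is the $k$-th standard basis vector.

The second equality shows that $\sigma_i=t_k$ whenever $U_{ki}\ne0$. In matrix form,
\[
U\Sigma=\Delta U,\qquad \Delta=\diag(t_1,\dots,t_K).
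\]
In particular, $\Pi$ is zero on inactive classes. By \eqref{eq:root}, a positive $t_k$ determines $n_k$, so each $u_i$ is supported on classes of a single size. Hence $\Pi$ is block diagonal as claimed, and it commutes with $\Delta$ and $G$.

The third equality makes every term of \eqref{eq:gap} vanish. Thus $\Pi e_k=e_k$ if $\gamma_k>\gamma_R$, and $\Pi e_k=0$ if $\gamma_k<\gamma_R$. Also, $\rank\Pi=\sum_kp_k=R$ if $\gamma_R>0$. This proves (i) and (ii).

\medskip\noindent
\textbf{Step 3: The geometry.} Substitute $V^\top=U^\top D^{-1}Y$ and $U\Sigma=\Delta U$ into \eqref{eq:aligned}. We obtain $H=\Hbar Y$, which is $(\NC1)$, and
\begin{equation}\label{eq:forms}
\Hbar^\top=\kappa_0D^{-1}\Delta UQ_1^\top,\qquad
W_{M:1}=\kappa_0^{-1}\Delta^MUQ_1^\top,\qquad
W_M=\kappa_M\Delta UQ_M^\top .
\end{equation}

It remains to translate the constants. The increasing substitution $t^{2M}=\mu x^M$ turns \eqref{eq:root} into \eqref{eq:x}, so $t_k^{2M}=\mu x_k^M$ for every $k$. Since $c\kappa_1^{2M}=\kappa_1^2\cdots\kappa_M^2=\kappa_0^{-2}=N\lambda_0/\mu$, it follows that
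\[
s_k=\kappa_1t_k,\qquad G=\kappa_0^{-2}\Delta^{2M},\qquad G+N\lambda_0I=\kappa_0^{-2}(\Delta^{2M}+\mu I).
\]
Multiplying \eqref{eq:root} by $t^M$ gives $(t_k^{2M}+\mu)\,t_k=\sqrt{n_k}\,t_k^M$, which also holds when $t_k=0$. Equivalently, $(\Delta^{2M}+\mu I)D^{-1}\Delta=\Delta^M$. With \eqref{eq:forms}, this is $(\NC3)$.

Finally, \eqref{eq:forms} gives
\[
W_MW_M^\top=\kappa_M^2\Delta^2\Pi=\tfrac{\lambda_1}{\lambda_M}\diag(s_1^2,\dots,s_K^2)\,\Pi,\qquad W_{M:1}W_{M:1}^\top=G\,\Pi .
\]
The other two identities in $(\NC2)$ follow from the second of these and $(\NC3)$. \qed

\end{document}
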